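# An Elementary Proof of a Corrected Hellinger Parameterization for Density Estimation Using Sample Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Lindquist estimate a density on the real line by minimizing the squared Hellinger distance to a prior $r$ under power moment constraints. Their main theorem asserts that, for every prior and every positive definite moment sequence, there is a unique minimizer $r/q^2$, where the polynomial $q$ solves a convex dual problem. This is false as printed: the dual domain must be changed, and even then a minimizer need not exist. We give the correct statement and a short proof, made of a compactness argument, a difference quotient and a completed square. For priors locally bounded away from zero, such as Gaussians, the corrected conclusion holds exactly when the moments avoid an explicit family of half-lines. For every prior it holds for almost every moment sequence, and hence with probability one for sample moments.

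## I. Introduction

Power moments summarize a sample by a few numbers, but they do not determine a density. One way to select a density is to take, among those with the given moments, the one closest to a prior. Georgiou and Lindquist [3] did this for spectral densities with the Kullback–Leibler distance, and Ferrante, Pavon and Ramponi [4] with the Hellinger distance. Wu and Lindquist [1] carried the Hellinger construction over to probability densities on $\mathbb R$.

Their main result, Theorem IV.1 of [1], is approached through a Lagrangian, two variations of the dual functional, and the claim that a moment map is a homeomorphism. For the surjectivity of this map the reader is referred to a similar proof in [2]. The map is in general not surjective, because part of the highest moment can escape to infinity. The theorem therefore cannot be proved as stated. We prove a corrected version with a necessary and sufficient condition for existence, so no case in which a minimizer exists is lost.

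Several ingredients are known. Minimizing the dual functional over a closed cone by compactness goes back to Byrnes and Lindquist [5], and we use it in the form given by Karlsson, Lindquist and Ringh [6]. The latter paper treats a logarithmic functional on a compact set, using Hadamard's global inverse function theorem in the interior of the cone and measure-valued multipliers on its boundary.

The closest rigorous treatment that covers the real line is the duality theory of convex integral functionals [7], [8]. In particular, the criterion in Theorem 4.1(ii) is an instance of [8, Lemma 4.10], and our completed square is a case of the Pythagorean identities studied there. That route needs the conjugate of an integral functional and a constraint qualification, which here amounts to solving the moment problem beforehand. The perturbation in Lemma 4.5 is classical; compare [9]. Loss of the highest moment, the resulting half-lines, and the remedy of relaxing the last constraint are known for maximum entropy from Junk [10] and from Hauck, Levermore and Tits [11].

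The proof below uses none of these results. It needs no duality theorem, Hessian, properness or global inversion argument, and no solvability theorem for the moment problem. It relies on linear algebra, the convergence theorems for integrals, and the fact that a nonnegative polynomial in one variable is a sum of squares.

Section II states the problem, and Section III shows why a correction is needed. Section IV contains the corrected theorem and its complete proof. Section V is a supplement showing that failure has probability zero for every prior.

## II. Problem formulation

We keep the setting of [1]. Integrals are over $\mathbb R$ unless indicated otherwise, and densities that agree almost everywhere are identified. Let $\mathcal P$ be the set of probability densities that are positive almost everywhere. Fix $n\ge1$ and a sequence $\mu=(\mu_0,\dots,\mu_{2n})$ with $\mu_0=1$ whose Hankel matrix $M=(\mu_{i+j})_{i,j=0}^n$ is positive definite. In applications,

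$$\mu_k=\frac1m\sum_{j=1}^m X_j^k \tag{1}$$

for a sample $X_1,\dots,X_m$.

**Definition 2.1 (Hellinger moment problem).** A density $p\in\mathcal P$ is *feasible* if its moments of orders $0,\dots,2n$ exist and equal $\mu_0,\dots,\mu_{2n}$. Given a prior $r\in\mathcal P$, a *solution* is a feasible density that minimizes

$$\mathbb H^2(r,p)=\int(\sqrt r-\sqrt p)^2=2-2\int\sqrt{rp}$$

among feasible densities.

Put $F(x)=(1,x,\dots,x^n)^T$. Theorem IV.1 of [1] asserts that there is always a unique solution, that it has the form

$$\hat p=\frac{r}{(1+F^T\hat\Omega F)^2}, \tag{2}$$

and that $\hat\Omega$ is the unique minimizer of

$$\mathbb J_r(\Omega)=\operatorname{tr}(\Omega M)+\int\frac{r}{1+F^T\Omega F} \tag{3}$$

over a set $\mathcal R_+$ of Hankel matrices, all of which satisfy $F^T\Omega F>0$ on $\mathbb R$.

## III. Obstructions to the existence of solutions

There are two independent obstructions to this assertion.

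**Proposition 3.1.**

(a) If $\hat\Omega\in\mathcal R_+$, then (2) is not a probability density.

(b) If $n=1$, $r=\mathcal N(0,1)$ and $\mu=(1,0,2)$, there is no solution.

*Proof.* (a) We have $\hat p<r$ almost everywhere, so $\int\hat p<1$.

(b) For $0<\varepsilon<1$, the mixture $p_\varepsilon=(1-\varepsilon)r+\varepsilon\,\mathcal N(0,1+1/\varepsilon)$ has mean $0$ and variance $2$. It satisfies $\mathbb H^2(r,p_\varepsilon)\le2-2\sqrt{1-\varepsilon}$, so the infimum is $0$. Only $p=r$ could attain this value, and $r$ is not feasible. ∎

The first obstruction is removed by imposing positivity on $1+F^T\Omega F$, as is done on the circle in [4]. Among real Hankel matrices of size $n+1$, let

$$\mathcal R=\{\Omega: 1+F^T\Omega F>0\text{ on }\mathbb R\},\qquad 
\overline{\mathcal R}=\{\Omega: 1+F^T\Omega F\ge0\text{ on }\mathbb R\}.$$

The second obstruction does not depend on the dual domain. Its general form is as follows.

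**Definition 3.2.** The sequence $\mu$ is *exceptional* for $r$ if there is a polynomial $\omega>0$ of degree less than $2n$ such that $r/\omega^2$ has the moments $\mu_0,\dots,\mu_{2n-1}$, while its moment of order $2n$ is less than $\mu_{2n}$.

The exceptional sequences form half-lines in the direction of $\mu_{2n}$. For $n\ge2$ every prior has some. Indeed, take $\omega=c(1+x^2)^{n-1}$ with $c>0$ chosen so that $\int r/\omega^2=1$. Since $x^{2n}/\omega^2$ is bounded, this density has moments up to order $2n$, and we may increase the last one by any positive amount.

## IV. An analytic solution by completing a square

We now state the corrected theorem.

**Theorem 4.1.** *Let $r\in\mathcal P$ and $M\succ0$.*

*(i) The functional $\mathbb J_r$ has exactly one minimizer $\hat\Omega$ in $\overline{\mathcal R}$. Let $\hat p$ be given by (2).*

*(ii) A solution exists if and only if $\hat p$ is feasible, and then $\hat p$ is the only solution.*

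*(iii) If $\mu$ is exceptional, there is no solution.*

*(iv) If $\hat\Omega\in\mathcal R$, then $\hat p$ has the moments $\mu_0,\dots,\mu_{2n-1}$, and it is feasible unless $\mu$ is exceptional.*

*(v) If $r$ is bounded away from zero on every bounded interval, then $\hat\Omega\in\mathcal R$.*

Thus, for a prior as in (v), the assertion of [1] with $\mathcal R$ in place of $\mathcal R_+$ is true if and only if $\mu$ is not exceptional.

We work with polynomials. Let $V$ be the space of real polynomials of degree at most $2n$, with the Euclidean norm on coefficients, and let $K$ be the closed cone of those that are nonnegative on $\mathbb R$. Let $L$ be the linear functional on $V$ with $L(x^k)=\mu_k$.

The coefficient of $x^k$ in $F^T\Omega F$ is the sum of the $k$th antidiagonal of $\Omega$. Hence $\Omega\mapsto\omega=1+F^T\Omega F$ is a bijection from $\overline{\mathcal R}$ onto $K$. Under this bijection $\mathbb J_r(\Omega)=J(\omega)-1$, where

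$$J(\omega)=L(\omega)+\int\frac r\omega ,\qquad J(0)=+\infty .$$

**Lemma 4.2.** *The functional $J$ attains a finite minimum on $K$.*

*Proof.* A nonzero $\omega\in K$ is a sum of squares $\sum_i(v_i^TF)^2$, so $L(\omega)=\sum_i v_i^TMv_i>0$. By compactness of the unit sphere, $L(\omega)\ge c\|\omega\|$ on $K$ for some $c>0$. Since $J\ge L$ and $J(1)=2$, a minimizing sequence is bounded. By Fatou's lemma, any of its limit points is a minimizer. ∎

Fix a minimizer $q$, which is necessarily nonzero, and put $\hat p=r/q^2$.

**Lemma 4.3.** *The function $\hat p$ has finite moments up to order $2n$. The linear functional $D(f)=L(f)-\int f\hat p$ on $V$ satisfies*

$$D(f)\ge0\quad\text{whenever } q+\varepsilon f\in K\text{ for some }\varepsilon>0. \tag{4}$$

*In particular, $D\ge0$ on $K$ and $D(q)=0$.*

*Proof.* For such an $f$ and $0<t\le\varepsilon/2$, we have $q+tf\ge q/2$ and

$$0\le\frac{J(q+tf)-J(q)}{t}=L(f)-\int f\hat p\,\frac{q}{q+tf}.$$

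Almost everywhere, the last fraction lies in $[0,2]$ and tends to $1$ as $t\downarrow0$. For $f=1+x^{2n}$, Fatou's lemma gives $\int f\hat p\le L(f)$, so the moments are finite. Dominated convergence now gives (4). Finally, (4) applies to every $f\in K$ and to $f=-q$. ∎

**Lemma 4.4.** *If $q$ has no real zero, then $D(x^k)=0$ for $0\le k<2n$. If in addition $\deg q=2n$, then $D=0$.*

*Proof.* Here $\inf q>0$, so (4) applies to every $f\in V$ that is bounded below. Thus $D(x^{2n})+sD(x^k)\ge0$ for all real $s$ and all $k<2n$, which forces $D(x^k)=0$. It follows that $0=D(q)=q_{2n}D(x^{2n})$, where $q_{2n}$ is the coefficient of $x^{2n}$ in $q$. ∎

The last lemma is needed only for the necessity in (ii) and for (iii).

**Lemma 4.5.** *Every solution $p$ equals $r/\omega^2$ for some nonzero $\omega\in K$.*

*Proof.* Let $h$ be a bounded measurable function with $\int x^khp=0$ for $0\le k\le 2n$. Then $p(1+th)$ is feasible for small $|t|$. Differentiating $\int\sqrt{rp}\,\sqrt{1+th}$ at $t=0$ gives $\int h\sqrt{rp}=0$.

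A linear functional that vanishes on the common kernel of finitely many others is a linear combination of them. Hence there is an $\omega\in V$ with $\int h\sqrt{rp}=\int h\omega p$ for all bounded measurable $h$. So $\omega=\sqrt{r/p}$ almost everywhere, and $\omega\in K$ by continuity. ∎

*Proof of Theorem 4.1.* Let $\omega\in K\setminus\{0\}$, and let $p\ge0$ have finite moments up to order $2n$. Expanding the square shows that

$$J(\omega)-2\int\sqrt{rp}=\Big[L(\omega)-\int\omega p\Big]+\int\frac{(\sqrt r-\omega\sqrt p)^2}{\omega}, \tag{5}$$

where both sides may be $+\infty$.

(i) Take $p=\hat p$. The right side of (5) vanishes at $\omega=q$, so $J(q)=2\int\sqrt{r\hat p}$ and

$$J(\omega)-J(q)=D(\omega)+\int\hat p\,\frac{(\omega-q)^2}{\omega}. \tag{6}$$

This is positive for $\omega\ne q$.

(ii) Take $\omega=q$. For a probability density $p$, (5) becomes

$$\mathbb H^2(r,p)=2-J(q)+\Big[L(q)-\int qp\Big]+\int q\,\big(\sqrt p-\sqrt{\hat p}\,\big)^2. \tag{7}$$

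The bracket vanishes for feasible $p$. So if $\hat p$ is feasible, it is the unique solution.

Conversely, let $p$ be a solution, and write $p=r/\omega_0^2$ by Lemma 4.5. For this $p$, the right side of (5) is nonnegative for all $\omega$ and zero at $\omega_0$. Hence $\omega_0$ minimizes $J$, so $\omega_0=q$ and $p=\hat p$.

(iii) Let $p=r/\omega_0^2$ be the density in Definition 3.2. The bracket in (5) is then a positive multiple of the coefficient of $x^{2n}$ in $\omega$. This coefficient is nonnegative on $K$ and zero at $\omega_0$, so again $\omega_0=q$. Thus $\hat p=p$ is not feasible, and (ii) applies.

(iv) The first claim is Lemma 4.4. If $\hat p$ is not feasible, Lemmas 4.3 and 4.4 give $D(x^{2n})>0$ and $\deg q<2n$. Hence $\mu$ is exceptional.

(v) For such a prior, a real zero of $q$ would make $\int r/q$ infinite. ∎

Two variants of the conclusion hold with no exceptions.

**Corollary 4.6.** *Let $r$ be as in (v), and let $M\succ0$.*

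*(a) The density $\hat p$ is the unique minimizer of $\mathbb H^2(r,p)$ when the last constraint is relaxed to $\int x^{2n}p\le\mu_{2n}$.*

*(b) There is a polynomial $\omega>0$ of degree at most $2n+2$ such that $r/\omega^2$ has all the moments $\mu_0,\dots,\mu_{2n}$.*

*Proof.* (a) By Lemmas 4.3 and 4.4, $\hat p$ satisfies the relaxed constraints. Under these constraints the bracket in (7) equals $q_{2n}(\mu_{2n}-\int x^{2n}p)\ge0$, and at $\hat p$ it equals $D(q)=0$.

(b) Put $\mu_{2n+1}=0$, and take $\mu_{2n+2}$ so large that the enlarged Hankel matrix is positive definite. Apply (iv) and (v) at order $2n+2$. ∎

*Remark 4.7.* Nothing changes if feasible densities may vanish on sets of positive measure, because a solution cannot do so. Suppose that a feasible $p$ vanishes on a bounded set $S$ of positive measure. The functionals $h\mapsto\int x^khp$, $0\le k\le 2n$, are linearly independent, so some bounded $h$ satisfies $\int x^khp=-\int_Sx^k$ for all these $k$. For small $t>0$, the density $p(1+th)+t\mathbf 1_S$ is feasible and increases $\int\sqrt{rp}$ by $\sqrt t\int_S\sqrt r+O(t)>0$.

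## V. Statistical properties: existence with probability one

The proof of the corrected theorem is complete. We now show that the cases of failure are negligible for every prior in $\mathcal P$, including those not covered by (v). Let $U\subset\mathbb R^{2n}$ be the open set of $(\mu_1,\dots,\mu_{2n})$ with $M\succ0$. We write $J_\mu$ and $q_\mu$ to show the dependence on the moments.

**Theorem 5.1.** *Fix any $r\in\mathcal P$. For almost every $\mu\in U$, the functional $\mathbb J_r$ has a unique minimizer $\hat\Omega$ in $\mathcal R$, and (2) is the unique solution. This holds with probability one for the sample moments (1) of $m\ge2n$ independent observations from any density.*

For measurability, we note that $\mu\mapsto q_\mu$ is continuous. Indeed, if $\mu^j\to\mu$ in $U$, the bound in Lemma 4.2 is uniform for large $j$, so the $q_{\mu^j}$ are bounded. By Fatou's lemma, each limit point $q^*$ satisfies $J_\mu(q^*)\le\lim_jJ_{\mu^j}(q_\mu)=J_\mu(q_\mu)$. Hence $q^*=q_\mu$.

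The following lemma is not needed for priors as in (v), for which its set is empty.

**Lemma 5.2.** *The set of $\mu\in U$ for which $q_\mu$ has a real zero is null.*

*Proof.* Since $\int r/q_\mu<\infty$, every real zero of $q_\mu$ lies in

$$Z=\Big\{a:\int_{a-1}^{a+1}\frac{r(x)}{(x-a)^2}\,dx<\infty\Big\}.$$

For $a\in Z$ we have $\int_{a-\varepsilon}^{a+\varepsilon}r=O(\varepsilon^2)$. As $r>0$ almost everywhere, Lebesgue's differentiation theorem shows that $Z$ is null.

Fix integers $1\le k\le n$ and $N\ge1$. For a compact interval $I\subset[-N,N]$, let $E(I)$ be the set of $\mu\in U$ with $|\mu|\le N$ such that

$$q_\mu=(x-a)^{2k}g\quad\text{for some } a\in I \text{ and } g\in K\text{ with } \|g\|\le N,\ g(a)\ge1/N .$$

This set is closed in $U$. It suffices to show that $E(I)$ has measure $O(\varepsilon)$ when $I$ has small length $\varepsilon$, with constants depending only on $n$ and $N$. We can then cover $Z\cap[-N,N]$ by intervals of arbitrarily small total length, and take the union over $k$ and $N$.

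Let $\mu\in E(I)$ and $q=q_\mu=u^2g$, where $u=(x-a)^k$. For real $t$ put

$$\omega_t=(u^2+tu+t^2)\,g\in K .$$

Since $D(\omega_t)=tD(ug)+t^2D(g)\ge0$ for all $t$, we have $D(ug)=0$. Also $(\omega_t-q)^2/\omega_t\le2t^2g$, because $(u+t)^2\le2(u^2+tu+t^2)$. So (6) gives

$$J_\mu(\omega_t)-J_\mu(q)\le t^2D(g)+2t^2\int g\hat p\le2t^2L(g). \tag{8}$$

Let $b$ be the midpoint of $I$, and put $\eta(f)=f^{(k)}(b)/k!$. As $\eta(1)=0$, we may identify $\eta$ with the vector $(\eta(x^j))_{j=1}^{2n}$, whose length is at least $1$ and is $O(1)$.

Suppose that $\tilde\mu=\mu+s\eta$ also lies in $E(I)$, with minimizer $\tilde q$. Then $|s|\le2N$ and $J_{\tilde\mu}=J_\mu+s\eta$. By minimality and (8),

$$J_\mu(q)+s\eta(\tilde q)\le J_{\tilde\mu}(\tilde q)\le J_{\tilde\mu}(\omega_t)\le J_\mu(q)+2t^2L(g)+s\eta(\omega_t).$$

The $k$th derivatives of $q$ and $\tilde q$ each vanish at a point of $I$, so $\eta(q-\tilde q)=O(\varepsilon)$. Expanding $\omega_t$, we obtain

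$$-st\,\eta(ug)\le2t^2L(g)+st^2\eta(g)+s\,\eta(q-\tilde q)\le C\,(t^2+|s|\varepsilon)$$

with $C=C(n,N)>0$. For small $\varepsilon$ we have $\eta(ug)=g(a)+O(\varepsilon)\ge1/(2N)$. The choice $t=-s/(4NC)$ then gives $|s|\le16N^2C^2\varepsilon$.

Thus every line parallel to $\eta$ meets $E(I)$ in a set of diameter $O(\varepsilon)$. Since $E(I)$ lies in the ball of radius $N$, Fubini's theorem gives the required bound. ∎

*Proof of Theorem 5.1.* Let $B$ be the Borel set of $\mu\in U$ for which $q_\mu$ has no real zero and has degree less than $2n$, hence at most $2n-2$. Suppose that $\mu,\tilde\mu\in B$ agree up to order $2n-2$. Then $J_\mu=J_{\tilde\mu}$ on the polynomials in $K$ of degree at most $2n-2$, so $q_\mu=q_{\tilde\mu}$ by uniqueness. Lemma 4.4 gives $\mu_{2n-1}=\tilde\mu_{2n-1}$. Hence $B$ meets each line parallel to the $\mu_{2n-1}$ axis at most once, and $B$ is null.

Together with Lemma 5.2, this shows that for almost every $\mu$ the polynomial $q_\mu$ has degree $2n$ and no real zero. Lemma 4.4 and Theorem 4.1(i), (ii) give the first claim.

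For the second claim, the observations are almost surely distinct. Since $m\ge n+1$, we then have $v^TMv=\frac1m\sum_j(v^TF(X_j))^2>0$ for $v\ne0$, so $\mu\in U$. With the remaining observations fixed, the map $(X_1,\dots,X_{2n})\mapsto(\mu_1,\dots,\mu_{2n})$ has Jacobian determinant equal to a nonzero multiple of $\prod_{i<j\le2n}(X_j-X_i)$. It is therefore a local diffeomorphism off a null set, and preimages of null sets are null. Since the observations have a joint density, the claim follows. ∎

## VI. Conclusion

The parameterization of Wu and Lindquist requires a different dual domain, and it cannot hold for all positive definite moment sequences. After the correction it follows from the existence of a dual minimizer, the inequality (4) and the identity (5). For Gaussian and other positive continuous priors it fails exactly on the exceptional half-lines, where relaxing the highest moment restores it. For any fixed prior, and at least $2n$ independent observations from a density, the estimator almost surely exists, is unique and matches the sample moments up to order $2n$.
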